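# Exact Asymptotics of the Integrality Gap under Minimum Dwell Time Constraints for Control Problems with Commuting Ties

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimum up and down times of size $\tau$ raise the optimal value of a mixed-integer optimal control problem above that of its relaxation. Combinatorial integral approximation bounds this gap by $O(\tau)$. We determine its leading term for smooth problems with any number of modes and no state constraints, under two assumptions. First, the differences of modes that minimize the Hamiltonian simultaneously must commute, which is automatic for two modes and for additive inputs. Second, at almost every time, a mode that the relaxed optimum does not use must be unused nearby. Neither assumption can be omitted. If the relaxed optimum is unique, the gap is $\Psi\tau^2+o(\tau^2)$, where $\Psi$ integrates the value of a periodic scheduling problem over time. No second-order sufficient condition or finite switching structure is needed. Under the same assumptions, the convex hull of the dwell time constraints improves the relaxed bound only by $o(\tau^2)$. If, in addition, the relaxed optimum has finitely many arcs, each using at most two modes with continuous positive weights, a one-pass rounding scheme is optimal up to $o(\tau^2)$. With $n$ modes, every rounding scheme that sees only the relaxed control loses a factor arbitrarily close to $n-1$ on some instance.

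**Keywords** Mixed-integer optimal control · minimum dwell time constraints · integrality gap · singular arcs · rounding

**Mathematics Subject Classification (2010)** 49J45 · 49K15 · 49M25 · 90C11 · 93C30

## 1 Introduction

We study mixed-integer optimal control problems with $n\ge2$ modes, written in outer convexified form:

$$
V_\tau:=\inf\Big\{\Phi(x(T))\ \Big|\ \dot x=\sum_{i\in[n]}w_if_i(x),\quad x(0)=x_0,\quad w\in\Omega_\tau\Big\}.\tag{1.1}
$$

The set $\Omega_\tau$ contains the binary controls on $[0,T]$ that select one mode at a time and satisfy minimum dwell time (MDT) constraints: mode $i$ has minimum up time $\tau U_i$ and minimum down time $\tau D_i$. Let $V_0$ be the optimal value when all measurable simplex-valued controls are admitted. Our subject is the *integrality gap* $V_\tau-V_0$ as $\tau\to0$.

We assume $f_i\in C^3(\mathbb R^d,\mathbb R^d)$ and $\Phi\in C^2(\mathbb R^d)$, and that all relaxed trajectories stay in one bounded set. After a cutoff, the $f_i$ and $\Phi$ have compact support. Running costs and explicit time dependence are included by adding states.

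### 1.1 Related work

Chen and Lazar [5] bound the rounding error linearly in the dwell time. Abbasi-Esfeden et al. [1] observe numerically that optimizing the mode sequence and switching times can give lower costs than rounding. Convex hulls of MDT constraints are studied in [3, 9]. Veliov [16] and Krastanov and Veliov [8] obtain approximations of order higher than one by piecewise constant controls, under additional hypotheses. None of these works identifies the leading term of $V_\tau-V_0$.

Several of our tools come from elsewhere. The matrix that weights the gap is that of Kelley [7] and Goh [6]. Optimal sawtooth patterns and their local description go back to Müller [12] and Alberti and Müller [2], and Cai, Rosenbaum and Tankov [4] bound stochastic tracking costs by local long-run average problems. Testing minimizers along an auxiliary flow is in the spirit of [11]. We also use systematic sampling [10] and the moment matching familiar from high-order control approximations [8, 16].

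### 1.2 Known bounds for the CIA decomposition

The combinatorial integral approximation (CIA) decomposition [13, 14] computes a relaxed optimal control $\alpha$ and then looks for a binary control close to it in the distance

$$
\varrho(v,v'):=\max_{t\in[0,T]}\Big|\int_0^t(v-v')\Big|.
$$

Zeile, Robuschi and Sager [17] give rounding schemes that respect MDT constraints and achieve $\varrho=O(\tau)$ on fine grids. Together with [13], this gives $V_\tau-V_0=O(\tau)$.

Their tightness results concern the rounding problem. They leave open how much of an observed objective gap is caused by the dwell times, and how much by the rounding. They also report that adding relaxed MDT constraints to the relaxed problem had little effect.

### 1.3 Contribution

Suppose that the relaxed optimum $\alpha$ is unique, and is *commuting* and *regular* in the sense of Definition 2. We prove

$$
V_\tau=V_0+\tau^2\int_0^T\psi\big(\alpha(t),R(t)\big)\,dt+o(\tau^2).\tag{1.2}
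$$

Here $R$ is the generalized Legendre–Clebsch matrix, and $\psi$ is the value of a periodic scheduling problem that does not involve the state space. At times when two modes $i,j$ are mixed, the integrand is

$$
\tfrac1{24}\;p\cdot[f_i-f_j,[f_i,f_j]](x)\;\max\big\{\alpha_j\max(U_i,D_j),\ \alpha_i\max(U_j,D_i)\big\}^2,\tag{1.3}
$$

where $x$ and $p$ are the optimal state and adjoint. The control $\alpha$ need only be measurable, and $R$ may be degenerate. Theorem 3 also gives two-sided bounds when the optimum is not unique.

The lower bound in (1.2) applies to all MDT feasible controls, however they are computed. We obtain it by running the heat equation on the control and tracking the decrease of the cost. It has three consequences.

- Under the assumptions of (1.2) and with a positive integral, the convex hull of $\Omega_\tau$ closes a vanishing fraction of the gap (Corollary 1).
- If $\alpha$ also has finitely many arcs, each using at most two modes with continuous positive weights, an explicit rounding scheme attains $V_\tau$ up to $o(\tau^2)$ (Theorem 4).
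- For $n\ge3$, no scheme that sees only $\alpha$ is asymptotically optimal on all instances (Theorem 5).

### 1.4 Outline

Section 2 fixes the problem class, and Section 3 introduces the periodic problem. Section 4 states the main theorems, and Section 5 treats rounding. We conclude in Section 6. Appendix A contains the main proofs, and Appendix B shows that the assumptions are needed.

### 1.5 Notations

We write $[n]=\{1,\dots,n\}$, $e_i$ for the unit vectors and $\Sigma=\operatorname{conv}\{e_1,\dots,e_n\}$. Norms are Euclidean, and $|I|$ is the length of an interval. For $a\in\Sigma$ let

$$
f_a=\sum_ia_if_i,\qquad Z_a=\Big\{\xi\in\mathbb R^n\ \Big|\ \sum_i\xi_i=0,\ \xi_i=0\text{ if }a_i=0\Big\}.
$$

The Lie bracket is $[f,g]=Dg\,f-Df\,g$. We put $|\xi|_R^2=\xi^\top R\xi$.

## 2 Problem Class

### 2.1 Schedules and Relaxed Controls

Fix $U_i,D_i\in[0,1]$ with $U_i+D_i>0$.

**Definition 1 (Feasible and padded schedules)** A *schedule* on an interval is a piecewise constant function $w$ with values in $\{e_1,\dots,e_n\}$ and locally finitely many switches. Its *runs* are its maximal intervals of constancy.

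A schedule is *$\tau$-feasible* if every maximal interval with $w_i=1$ has length at least $\tau U_i$, and every maximal interval with $w_i=0$ has length at least $\tau D_i$. Intervals that reach an end of the domain are exempt. A $\tau$-feasible schedule is *padded* if its first and last runs have length at least $\tau$. The set $\Omega_\tau$ consists of the $\tau$-feasible schedules on $[0,T]$.

This is the continuous-time form of the constraints in [17, Def. 3], with mode-specific dwell times. Restrictions of feasible schedules are feasible. Prolonging the two end runs by $\tau$ makes a feasible schedule padded. Concatenations of padded schedules are padded, because an on- or off-interval that meets a junction contains an end run.

Let $\mathcal A=L^\infty([0,T],\Sigma)$ be the set of relaxed controls. For $v\in\mathcal A$, let $x_v$ be the state, $J(v)=\Phi(x_v(T))$ the cost, and $p_v$ the solution of

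$$
\dot p_v=-Df_v(x_v)^\top p_v,\qquad p_v(T)=\nabla\Phi(x_v(T)).
$$

Put $H^v_i=p_v\cdot f_i(x_v)$. We use three standard facts:

$$
\|x_v-x_{v'}\|_\infty+\|p_v-p_{v'}\|_\infty\le C\varrho(v,v'),\tag{2.1}
$$

$$
J'(v)u=\int_0^TH^v\cdot u\,dt,\tag{2.2}
$$

$$
\tfrac{d}{dt}\,p_v\cdot g(x_v)=p_v\cdot[f_v,g](x_v)\quad\text{for every }C^1\text{ field }g.\tag{2.3}
$$

Estimate (2.1) follows from integration by parts and Gronwall's lemma, as in [13]. The space $(\mathcal A,\varrho)$ is compact, so the set $\mathcal A^\star$ of minimizers of $J$ is not empty.

### 2.2 Relaxed Optimal Controls

For $\alpha\in\mathcal A^\star$ write $x=x_\alpha$ and $p=p_\alpha$. The modes in $M(t):=\arg\min_iH_i^\alpha(t)$ are *tied* at $t$. By (2.2), $\alpha(t)$ is supported in $M(t)$ for almost every $t$.

**Definition 2 (Commuting and regular controls)** A control $\alpha\in\mathcal A^\star$ is

1. *commuting* if, for almost every $t$, the fields $f_i-f_j$ with $i,j\in M(t)$ commute pairwise in a neighborhood of $x(t)$;
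2. *regular* if, for almost every $t$, each component with $\alpha_i(t)=0$ vanishes almost everywhere near $t$.

The first condition holds whenever at most two modes are tied at almost every time, and in particular for $n=2$. It also holds for additive inputs, $f_i=f_0+b_i$ with constant vectors $b_i$.

The second condition holds if $\alpha(t)$ has support $M(t)$ almost everywhere. It also holds if countably many intervals, on each of which the support is constant, cover almost all of $[0,T]$. Fuller-type chattering is therefore allowed.

**Definition 3 (Legendre–Clebsch matrix)** For commuting $\alpha$, $a=\alpha(t)$ and $g_i=f_i-f_a$, set

$$
R(t)_{ij}:=p(t)\cdot[g_j,[g_i,f_a]](x(t)),\qquad i,j\in M(t),
$$

and set all other entries to zero.

By the Jacobi identity, $R(t)$ is symmetric almost everywhere. If $\alpha(t)$ has support $\{i,j\}$, then $[f_i-f_j,f_a]=[f_i,f_j]$, so

$$
|e_i-e_j|^2_{R(t)}=\kappa_{ij}(t):=p(t)\cdot[f_i-f_j,[f_i,f_j]](x(t)).\tag{2.4}
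$$

For almost every $t$, the matrix $R(t)$ is positive semidefinite on $Z_{\alpha(t)}$. This is the condition of [6, 7], which we verify for measurable controls in Lemma 5.

## 3 The Cell Problem

In this section, $a\in\Sigma$ has support $S$, and $R$ is symmetric and positive semidefinite on $Z_a$.

**Definition 4 (Cell problem)** We set

$$
\psi(a,R):=\inf\ \frac1{2P}\int_0^P|\Theta|_R^2\,dt.
$$

The infimum runs over all $P>0$, all $P$-periodic $1$-feasible schedules $w$ on $\mathbb R$, and all $P$-periodic $\Theta:\mathbb R\to Z_a$ with $\dot\Theta=w-a$.

The *increment* of a schedule on a bounded interval is $\int(w-a)$. Every $\xi\in Z_a$ is the increment of a padded schedule, which we call a *connector*: run each mode $i\in S$ once, for the time $\ell a_i+\xi_i$, where $\ell=(1+|\xi|)/\min_{i\in S}a_i$.

A *loop* is a padded $1$-feasible schedule on an interval $[0,P]$ with increment zero. Its *energy* is $\frac12\int_0^P|\Theta|_R^2$, where $\Theta(t)=\int_0^t(w-a)$. Its *mean energy* is the energy divided by $P$. A loop can be repeated periodically, so its mean energy is at least $\psi(a,R)$.

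**Lemma 1 (Palindromic loops)** *For every $\varepsilon>0$ there are arbitrarily long loops with $w(t)=w(P-t)$ and mean energy at most $\psi(a,R)+\varepsilon$.*

*Proof* Take $m$ periods of a nearly optimal pair $(w,\Theta)$ and pad them. Add a connector at each end so that the primitive starts at $0$, equals $\Theta$ on the $m$ periods, and ends at $0$. The added parts do not depend on $m$, so their contribution to the mean energy vanishes as $m\to\infty$. Appending the mirror image leaves the mean energy unchanged. □

We will also *stretch* loops. Let $w$ be a loop of length $P$, let $a'\in\Sigma$ have support $S$, and let $\ell>0$. Multiply the length of each run of mode $i$ by $\ell a_i'/(Pa_i)$. The result has length $\ell$ and mean $a'$, and it is palindromic if $w$ is. It is padded and $\tau$-feasible if all these factors are at least $\tau$. Its mean energy relative to $a'$ is $(\ell/P)^2\mu(a')$, where $\mu$ is continuous and $\mu(a)$ is the mean energy of $w$.

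Stretching shows that $\psi$ is upper semicontinuous in $(a,R)$ as long as the support is fixed. Hence $\psi$ is Borel measurable.

**Proposition 1 (Values of the cell problem)** *If $|S|=1$, then $\psi(a,R)=0$. For $|S|\ge2$ the following hold.*

1. *$\psi(a,R)\le n\|R\|/2$, and $\psi(a,R)=0$ if and only if $|\cdot|_R$ vanishes on $Z_a$.*
2. *If $S=\{i,j\}$ and $\Lambda_{ij}:=\max\{U_i,D_j\}$, then*
$$
\psi(a,R)=\tfrac1{24}|e_i-e_j|_R^2\,\max\{a_j\Lambda_{ij},a_i\Lambda_{ji}\}^2 .
$$
3. *$\psi(a,\mathrm{Id})\ge\frac1{24}\sum_{i\in S}\max\{(1-a_i)U_i,a_iD_i\}^2$.*

*Proof* For $|S|=1$ we have $Z_a=\{0\}$.

1. By [17, Cor. 1] (see also [15]), for every $N$ there is a schedule with modes in $S$ on the unit grid of $[0,N]$ such that $|\int_0^t(w_i-a_i)|\le1$ for all $i$ and $t$. Closing it with a connector and letting $N\to\infty$ gives the upper bound.

In a periodic feasible schedule, the runs of mode $i\in S$ have mean length at least $\ell_i:=\max\{U_i,a_iD_i/(1-a_i)\}>0$. A run of length $\ell$ contributes at least $\ell^3|e_i-a|_R^2/12$ to $\int|\Theta|_R^2$. Jensen's inequality gives
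$$
\psi(a,R)\ge\tfrac1{24}\sum_{i\in S}a_i\ell_i^2|e_i-a|_R^2 .
$$
The vectors $e_i-a$ span $Z_a$, which proves the equivalence.

2. and 3. Suppose the on-intervals of $w_i$ have length at least $\Lambda$, and its off-intervals at least $\Lambda'$. Since $\int_0^P\Theta_i^2\dot\Theta_i=0$, the mean of $\Theta_i^2$ over a period equals its mean over the on-times, and also its mean over the off-times. On each on-interval, $\Theta_i$ rises linearly by at least $(1-a_i)\Lambda$. On each off-interval, it falls linearly by at least $a_i\Lambda'$. Thus
$$
\frac1P\int_0^P\Theta_i^2\ge\tfrac1{12}\max\{(1-a_i)\Lambda,a_i\Lambda'\}^2 .
$$
This proves item 3 and the lower bound in item 2. The centered sawtooth of period $\max\{\Lambda_{ij}/a_i,\Lambda_{ji}/a_j\}$ attains the latter. □

## 4 Exact Asymptotics of the Integrality Gap

For commuting $\alpha\in\mathcal A^\star$ we define

$$
\Psi(\alpha):=\int_0^T\psi(\alpha(t),R(t))\,dt .
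$$

The integrand is bounded and measurable. Where two modes are mixed, it equals (1.3) by (2.4) and Proposition 1. We also define the convex hull bound $V_\tau^{\rm conv}:=\inf\{J(v)\mid v\in\operatorname{conv}\Omega_\tau\}$.

### 4.1 Lower and Upper Bounds

**Theorem 1 (Lower bound)** *Let $\alpha\in\mathcal A^\star$ be commuting. If $\tau_k\to0$, $w_k\in\Omega_{\tau_k}$ and $\varrho(w_k,\alpha)\to0$, then*
$$
\liminf_{k\to\infty}\frac{J(w_k)-V_0}{\tau_k^2}\ge\Psi(\alpha).
$$

*Proof* See Appendix A.3.

**Theorem 2 (Upper bound)** *Let $\alpha\in\mathcal A^\star$ be commuting and regular. Then*
$$
\limsup_{\tau\to0}\frac{V_\tau-V_0}{\tau^2}\le\Psi(\alpha)\qquad\text{and}\qquad V_\tau^{\rm conv}=V_0+o(\tau^2).
$$

*Proof* See Appendix A.4.

### 4.2 Implications for the Gap and for Relaxations

**Theorem 3 (Exact integrality gap)** *Suppose that every $\alpha\in\mathcal A^\star$ is commuting. Then*
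$$
\inf_{\alpha\in\mathcal A^\star}\Psi(\alpha)\le\liminf_{\tau\to0}\frac{V_\tau-V_0}{\tau^2}\le\limsup_{\tau\to0}\frac{V_\tau-V_0}{\tau^2}\le\inf_{\alpha\in\mathcal A^\star\ \mathrm{regular}}\Psi(\alpha).
$$
*In particular, (1.2) holds if the relaxed optimum is unique, commuting and regular.*

*Proof* The last inequality is Theorem 2. For the first, we may assume that the lower limit is finite and attained along $\tau_k$. Choose $w_k\in\Omega_{\tau_k}$ with $J(w_k)\le V_{\tau_k}+\tau_k^3$. A subsequence converges in $\varrho$, and its limit lies in $\mathcal A^\star$ by (2.1). Theorem 1 now applies. □

**Corollary 1 (Order of the gap and the convex hull)** *Let the relaxed optimum $\alpha$ be unique, commuting and regular. The gap has exact order $\tau^2$ if and only if $|\cdot|_{R(t)}$ is not identically zero on $Z_{\alpha(t)}$ for a set of times of positive measure. In that case,*
$$
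\frac{V_\tau^{\rm conv}-V_0}{V_\tau-V_0}\longrightarrow0 .
$$

*Proof* Combine Theorems 2 and 3 with Proposition 1. □

In this situation, no family of valid linear inequalities in the control variables closes a fixed fraction of the gap.

*Remark 1 (Grids)* Theorem 3 remains true if switches are confined to grids of mesh $\bar\Delta=o(\tau^{3/2})$. The lower bound is inherited. For the upper bound, fix $\varepsilon$ and use the construction of Appendix A.4 with dwell parameter $(1+\varepsilon)\tau$. Its runs have length at least $c\tau$ for some $c>0$. Move each switching time, independently and without bias, to a neighboring grid point. The result is $\tau$-feasible for small $\tau$. Since $J$ has a bounded second derivative in each switching time, the expected cost grows by $O(\bar\Delta^2/\tau)=o(\tau^2)$.

## 5 Rounding for Short Dwell Times

### 5.1 Pulse Rounding

We call $\alpha$ *pairwise* if $[0,T]$ splits into finitely many arcs of two kinds. On a *bang arc*, $\alpha$ is a constant unit vector. On a *mixed arc*, it uses exactly two modes $i,j$, with weights that are continuous and positive on the closed arc. Pairwise controls are regular. The *mass* of mode $i$ on an interval is the integral of $\alpha_i$ over it.

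Algorithm 1 is a centered pulse-width modulation with a variable period.

> **Algorithm 1: Pulse rounding**
>
> **Input:** a pairwise control $\alpha$, and $\tau$, $U_i$, $D_i$. **Output:** a schedule $w^{\rm PR}$.
>
> Copy $\alpha$ on the bang arcs. On each mixed arc with modes $i,j$:
>
> 1. Reserve the shortest initial and final windows in which both modes have mass at least $2\tau$.
> 2. Cut the rest, from left to right, into the shortest windows in which $i$ has mass at least $\tau\Lambda_{ij}$ and $j$ has mass at least $\tau\Lambda_{ji}$. Join any remainder to the final window.
> 3. In each window, run $j$ for half of its mass, then $i$ for its mass, then $j$ for the other half.

**Theorem 4 (Optimality of pulse rounding)** *Let the relaxed optimum $\alpha$ be unique, commuting and pairwise. Then $w^{\rm PR}\in\Omega_\tau$ for small $\tau$, and $J(w^{\rm PR})=V_\tau+o(\tau^2)$.*

*Proof* For small $\tau$, each arc carries a padded feasible schedule, so $w^{\rm PR}\in\Omega_\tau$. The windows have length $O(\tau)$ and preserve masses. Hence $\varrho(w^{\rm PR},\alpha)=O(\tau)$.

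Put $v_s=\alpha+s(w^{\rm PR}-\alpha)$ for $s\in[0,1]$. On a mixed arc let $\vartheta(t)=\int_0^t(w_i^{\rm PR}-\alpha_i)$, which vanishes at the ends of all windows. By (2.3),
$$
b_s:=\tfrac d{dt}(H_i^{v_s}-H_j^{v_s})=p_{v_s}\cdot[f_j,f_i](x_{v_s}).
$$
Optimality gives $b_0\equiv0$ on the arc. By (2.1) and (2.3), we get $b_s=O(\tau)$ and $\dot b_s=-s\kappa_{ij}\dot\vartheta+O(\tau)$. On a window that starts at $t_k$, it follows that
$$
b_s=b_s(t_k)-s\kappa_{ij}\vartheta+O(\tau^2).
$$
On all windows except the first and last, $\vartheta$ is uniformly within $o(\tau)$ of a centered sawtooth of peak-to-peak height $\tau\max\{\alpha_j\Lambda_{ij},\alpha_i\Lambda_{ji}\}$. In particular, its mean on each such window is $o(\tau)$. Summing over the mixed arcs, (2.2) gives
$$
J(w^{\rm PR})-V_0=-\sum\int_0^1\!\!\int b_s\vartheta\,dt\,ds=\frac12\sum\int\kappa_{ij}\vartheta^2\,dt+o(\tau^2)=\tau^2\Psi(\alpha)+o(\tau^2).
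$$
The claim follows from Theorem 3. □

### 5.2 Rounding without the Dynamics

Algorithm 1, the CIA problem and the schemes of [17] use $\alpha$ but not the dynamics. When more than two modes are mixed, this has a cost.

**Theorem 5 (Loss of rounding without the dynamics)** *Let $n\ge3$, $T=1$, $U_i=1$, $D_i=0$ and $0<\varepsilon<1$. There are $\binom n2$ problems with additive inputs and the same unique relaxed optimum, with the following property. For all small $\tau$ and every $w\in\Omega_\tau$, at least one of these problems satisfies*
$$
J(w)-V_0\ge(n-1-\varepsilon)(V_\tau-V_0)>0 .
$$

*Proof* Let $a=(1/n,\dots,1/n)$ and $\theta(t)=\int_0^t(v-a)$. For positive definite $Q$, the cost $J_Q(v)=\frac12\int_0^1|\theta|_Q^2$ has the unique minimizer $\alpha\equiv a$, with value $0$. Here $R$ agrees with $Q$ on $Z_a$. By Theorem 3, the gap is $\tau^2\psi(a,Q)+o(\tau^2)$, and $\psi(a,Q)>0$.

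Put $Q_{ij}=(e_i-e_j)(e_i-e_j)^\top$, and take the problems with $Q=Q_{ij}+\gamma\,\mathrm{Id}$ for $i<j$ and small $\gamma>0$. On $Z_a$ we have $\sum_{i<j}Q_{ij}=n\,\mathrm{Id}$. By Theorem 3 and Proposition 1, the sum of the $\binom n2$ costs of any $w\in\Omega_\tau$ is at least
$$
nJ_{\mathrm{Id}}(w)\ge\tau^2(n-1)^2/24-o(\tau^2).
$$
So one of these costs is at least $\tau^2\frac{n-1}{12n}-o(\tau^2)$.

Now consider the following loop. Run $i$ for time $1$ and $j$ for $3/2$. Continue with $2m+1$ alternating unit runs $i,j,\dots,i$, then run $j$ for $3/2$ and $i$ for $1$. Finally, run each other mode for $m+3$.

During the alternation, $\Theta_i-\Theta_j$ oscillates between $\pm1/2$. During the other modes it is zero. The mean energy for $Q_{ij}$ therefore tends to $1/(12n)$ as $m\to\infty$. Fixing a large $m$ and then a small $\gamma$ gives $\psi(a,Q_{ij}+\gamma\,\mathrm{Id})\le1/(12n)+\delta$ for any prescribed $\delta>0$. This proves the claim. □

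## 6 Conclusions

For a unique, commuting and regular relaxed optimum, the leading cost of short dwell times is determined by the relaxed solution, its adjoint and a periodic scheduling problem. Convexifying the MDT constraints does not detect this cost. Pulse rounding attains it for pairwise controls, whereas in general the rounding step must take the matrix $R$ into account.

Our results are asymptotic, and we give no rate for the remainder. We do not treat state or terminal constraints. The leading term for noncommuting ties remains open, and Example 1 shows that it must involve additional data.

## A Proof of Theorems 1 and 2

### A.1 A Lemma on the Cell Problem

For $v:I\to\Sigma$, let $v^s$ solve $\partial_sv^s=\partial_t^2v^s$ on $I$, with Neumann boundary conditions and $v^0=v$. Equivalently, $v^s$ is the Gaussian convolution, with variance $2s$, of the even periodic extension of $v$.

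Hence $v^s$ is $\Sigma$-valued, uses no new modes and has the same integral as $v$. The map $v\mapsto v^s$ is an $L^1$ contraction. Convolving the primitive of $v$ shows that
$$
\Big|\int_{\min I}^t(v^s-v)\Big|\le\sqrt{2s}.\tag{A.1}
$$
For $I=[0,L]$, and with $a,S,R$ as in Section 3, define
$$
E_\sigma(v):=\frac1L\int_0^\sigma\!\!\int_0^L(v^s-a)^\top R\,(v^s-a)\,dt\,ds .
$$

**Lemma 2 (Heat flow detects the cell value)** *For every $\varepsilon>0$ there are $\sigma,\delta,L_0>0$ with the following property. Let $L\ge L_0$, let $w$ be a $1$-feasible schedule on $[0,L]$, and let $v:[0,L]\to\Sigma$ be measurable. If $|\int(w-a)|\le\delta L$ and $\int|v-w|\le\delta L$, then $E_\sigma(v)\ge\psi(a,R)-\varepsilon$.*

*Proof* Write $\psi=\psi(a,R)$. In Steps 1 and 2 we assume that $v=w$ and that $w$ uses only modes in $S$. We may also assume $E:=E_\sigma(w)\le\psi$.

*Step 1: Local primitives of small energy.* Let $u=w-a$, which takes values in $Z_a$. Let $u_k$ be its orthonormal cosine coefficients, and put $\omega_k=k\pi/L$. Then
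$$
LE=\sigma|u_0|_R^2+\sum_{k\ge1}\frac{1-e^{-2\sigma\omega_k^2}}{2\omega_k^2}|u_k|_R^2 .
$$
The function $Y(t)=\int_0^t(u-u^\sigma)$ has sine coefficients $(1-e^{-\sigma\omega_k^2})u_k/\omega_k$. We have $(1-z)^2\le1-z^2$ on $[0,1]$, and $\int|u^s|_R^2$ is nonincreasing in $s$. Therefore
$$
\int|Y|_R^2\le2LE,\qquad\int|u^\sigma|_R^2\le LE/\sigma .
$$
Let $L\ge K\ge1$, and split $[0,L]$ into windows with lengths in $[K,2K]$. On a window that starts at $t_j$, put $X(t)=Y(t_j)+\int_{t_j}^tu$. Then $X-Y=\int_{t_j}^tu^\sigma$, and the triangle inequality in $L^2$ gives
$$
\frac12\int_0^L|X|_R^2\le LE',\qquad E':=E\big(1+K\sqrt{2/\sigma}\big)^2 .
$$

*Step 2: Assembling a loop.* Let $N=\{\xi\in Z_a\mid|\xi|_R=0\}$, and let $\Pi$ be the orthogonal projection of $Z_a$ onto the complement of $N$. Adding an element of $N$ does not change $|\cdot|_R$, and $|\Pi\xi|\le C|\xi|_R$. Here and below, $C$ depends only on $a$ and $R$.

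Fix $B\ge1$. In each window keep the piece $[t',t'']$ between the first and the last time at which $|X|_R\le B$. Keep nothing if there is no such piece of positive length. The discarded length satisfies
$$
\ell_0\le2LE'/B^2 .
$$
Pad each kept piece. Add connectors so that the entire added part in front has increment $\Pi X(t')$, and the entire added part behind has increment $-\Pi X(t'')$. Concatenate the results.

The primitive of this schedule, started at $0$, lies in $N$ between consecutive extended pieces. On the kept pieces it differs from $X$ by elements of $N$. The added parts have length and energy at most $C_B$ per window, where $C_B$ depends on $a,R,B$. The total increment $\xi$ lies in $N$, and
$$
|\xi|\le\delta L+2\ell_0+C_BL/K .
$$
If $\xi\ne0$, append $\lceil|\xi|\rceil$ connectors with equal increments that sum to $-\xi$. Each starts in $N$ and so has energy at most $C$. We obtain a loop of length at least $L-\ell_0$. After enlarging $C_B$, this yields
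$$
\psi\,(L-\ell_0)\le LE'+C_BL/K+C(1+\delta L+\ell_0).
$$
For $\sigma\ge2K^2$ we have $E'\le4\psi$. Divide by $L$, and choose $B$, $K$, $\sigma$, $\delta$, $L_0$ in this order. This gives $E\ge\psi-\varepsilon/2$.

*Step 3: The general case.* Fix $K'\ge3$. Since $U_i+D_i>0$, the $1$-feasible schedules on $[0,K']$ have a bounded number of switches. Feasibility survives convergence of the switching times, so these schedules form a compact subset of $L^1$.

By compactness, there is a constant $C'$ with the following property. A feasible schedule on $[0,K']$ that spends time $m$ outside $S$ lies within $L^1$ distance $1+C'm$ of a feasible schedule with modes in $S$.

Apply this to $w$ on consecutive windows of length $K'$. Pad each result by overwriting its first and last unit intervals with the adjacent value. Cover the remainder of $[0,L]$ by prolonging the last run. We obtain a feasible $w'$ with modes in $S$ and
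$$
\frac1L\int|w-w'|\le\frac4{K'}+C'\sqrt n\,\delta+\frac{2K'}L .
$$
Moreover, $|E_\sigma(v)-E_\sigma(w')|\le3\sigma\|R\|L^{-1}\int|v-w'|$. Keep $\sigma$ from Step 2. Choose $K'$ large, then decrease $\delta$ and increase $L_0$. Then Step 2 applies to $w'$, and the last difference is at most $\varepsilon/2$. □

### A.2 Lemmata on the Control Problem

Let $\alpha\in\mathcal A^\star$ be commuting. For a time $t_0$ write $a=\alpha(t_0)$, $S=\operatorname{supp}a$, $M=M(t_0)$, $R=R(t_0)$ and $g_i=f_i-f_a$. Define
$$
\phi_i^v=p_v\cdot g_i(x_v)\quad(i\in M),\qquad\phi_i^v=0\quad(i\notin M).
$$
If a vector $u$ is supported in $M$ and has zero sum, then $H^v\cdot u=\phi^v\cdot u$.

**Lemma 3 (Local form of the switching functions)** *Almost every $t_0$ is a Lebesgue point of $\alpha$ with the following property. Given $\eta>0$, for each sufficiently short closed interval $I$ centered at $t_0$ there is $r>0$ such that all $v\in\mathcal A$ with $\varrho(v,\alpha)\le r$ satisfy:*

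1. *$H_i^v>H_j^v$ on $I$ for all $i\notin M$ and $j\in M$. In particular, $\alpha$ uses only modes in $M$ on $I$.*
2. *If $v$ uses only modes in $M$ on $I$, then $\dot\phi^v$ is Lipschitz on $I$, and there*
$$
|\ddot\phi^v+R(v-a)|\le\eta\quad\text{a.e.},\qquad|\dot\phi^v|\le\eta|I| .
$$

*Proof* Item 1 follows from continuity and (2.1).

The derivative of a Lipschitz function vanishes almost everywhere on each of its level sets. Fix a set $M$ and $i,k\in M$. At almost every $t$ with $M(t)=M$, commutation gives
$$
0=\dot H_i^\alpha-\dot H_k^\alpha=p\cdot[f_{\alpha(t)},f_i-f_k]=p\cdot[f_k,f_i].
$$
Differentiating again gives $p\cdot[f_{\alpha(t)},[f_k,f_i]]=0$ almost everywhere on the same set. Since $[f_a,g_i]=\sum_ka_k[f_k,f_i]$, almost every $t_0$ satisfies
$$
p\cdot[f_a,g_i]=p\cdot[f_a,[f_a,g_i]]=0\quad\text{at }t_0,\qquad i\in M.\tag{A.2}
$$
For small $I$ and $r$, the state $x_v$ stays on $I$ in the neighborhood where the $g_i$ commute. We also have $f_v=f_a+\sum_{j\in M}(v_j-a_j)g_j$. Hence (2.3) gives
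$$
\dot\phi_i^v=p_v\cdot[f_a,g_i],\qquad\ddot\phi_i^v=p_v\cdot[f_a,[f_a,g_i]]-\sum_{j\in M}(v_j-a_j)\,p_v\cdot[g_j,[g_i,f_a]].
$$
Continuity, (2.1) and (A.2) yield the first estimate in item 2, even with $\eta/4$ in place of $\eta$.

As $\dot\phi^\alpha(t_0)=0$, it follows for short $I$ that
$$
|\dot\phi^\alpha|\le\eta|I|/4+\|R\|\int_I|\alpha-a|\le\eta|I|/2 .
$$
By (2.1), decreasing $r$ gives the second estimate for $v$. □

**Lemma 4 (Exchanges that preserve two moments)** *In the setting of Lemma 3, let $v,v'$ be within distance $r$ of $\alpha$ and use only modes in $M$ on $I$. Suppose they agree outside a union $W\subset I$ of nonoverlapping windows of length $h$, and that $\int(v'-v)\,dt=\int t\,(v'-v)\,dt=0$ on each window. With $\theta(t)=\int_0^t(v'-v)$,*
$$
\Big|J(v')-J(v)-\frac12\int_W\theta^\top R\theta\Big|\le h^2\int_W\big(\eta+\|R\|\,|v-a|\big).
$$

*Proof* Let $\zeta(t)=\int_0^t\theta$. Both $\theta$ and $\zeta$ vanish at the ends of each window, and $|\zeta|\le h^2$. With $v_s=v+s\ddot\zeta$, formula (2.2) and two integrations by parts give
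$$
J(v')-J(v)=\int_0^1\!\!\int_W\ddot\phi^{v_s}\cdot\zeta\,dt\,ds .
$$
By Lemma 3, $\ddot\phi^{v_s}=-sR\ddot\zeta-R(v-a)$ up to an error of size $\eta$. The first term contributes $\frac12\int_W\theta^\top R\theta$, and the rest gives the stated error. □

**Lemma 5 (Legendre–Clebsch condition)** *At the times $t_0$ of Lemma 3, $R$ is positive semidefinite on $Z_a$.*

*Proof* Fix $\xi\in Z_a$ and a nonzero $\chi\in C_c^2(-\frac12,\frac12)$. The set $G=\{t\mid\alpha_i(t)\ge a_i/2\text{ for all }i\in S\}$ has density one at $t_0$. On the window $W$ of length $h$ centered at $t_0$, put
$$
\chi_h(t)=1_{G\cap W}(t)\big(\chi''((t-t_0)/h)-l_h(t)\big),
$$
where the affine function $l_h$ makes the zeroth and first moments vanish. These moments vanish for $\chi''$ itself, so $l_h\to0$ uniformly on $W$ as $h\to0$.

For a small fixed $c>0$, the control $v'=\alpha+c\chi_h\xi$ lies in $\mathcal A$. For every $\eta>0$, Lemma 4 gives
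$$
0\le J(v')-V_0\le h^3\Big(\tfrac12c^2\,\xi^\top R\xi\int(\chi')^2+\eta+o(1)\Big).
$$
Let $h\to0$ and then $\eta\to0$. □

The last lemma needs neither optimality nor commutation.

**Lemma 6 (Rounding on an arbitrary interval)** *There is a constant $C_1$, depending only on the problem data, with the following property. Let $v\in\mathcal A$, and let $I\subset[0,T]$ be an interval on which each mass $m_i=\int_Iv_i$ is zero or at least $\tau$. Then $v$ can be replaced on $I$ by a schedule whose runs all have length at least $\tau$, at an increase in $J$ of at most $C_1\tau^2|I|$.*

*Proof* We treat the modes with $m_i>0$ one after another. Write $I=[t_-,t_+]$. With $\nu$ uniformly distributed in $[0,1)$, put
$$
y(t)=\int_{t_-}^tv_i,\qquad q=\frac{m_i}{\lfloor m_i/\tau\rfloor}\in[\tau,2\tau),\qquad\hat y(t)=q\Big\lfloor\frac{y(t)}q+\nu\Big\rfloor .
$$
Then $\mathbb E\,\hat y(t)=y(t)$ and $|\hat y-y|\le2\tau$. Also $\hat y(t_-)=0$ and $\hat y(t_+)=m_i$.

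On $I$, follow $\sum_{j\ne i}v_jf_j$, and at each jump of $\hat y$ pause to follow $f_i$ for the time $q$. Reparametrizing by accumulated total mass turns this into a relaxed control on $I$ with the same masses and the same end state. In it, mode $i$ occurs only in pure pulses of length $q$. Pulses of modes treated earlier stay intact, since $y$ is constant on them.

Let $F_s$ be the flow of $f_i$. Before reparametrization, $z(t)=F_{-\hat y(t)}(x(t))$ is continuous across the pauses and solves
$$
\dot z=\Gamma(t,z,\hat y(t)),\qquad\Gamma(t,z,s):=\sum_{j\ne i}v_j(t)\,DF_s(z)^{-1}f_j(F_s(z)).
$$
The original trajectory satisfies the same equation with $y$ in place of $\hat y$. In both cases the state at $t_+$ is $F_{m_i}(z(t_+))$. The two costs are therefore values $\mathcal F(\hat y)$ and $\mathcal F(y)$ of a single functional.

The field $\Gamma$ is $C^2$ in $(z,s)$ with uniformly bounded derivatives, and so is the map from $z(t_+)$ to the cost. Apply Gronwall's lemma to the first two derivatives of $z$ along the segment from $y$ to $\hat y$. This gives, with a bounded deterministic function $k$,
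$$
\Big|\mathcal F(\hat y)-\mathcal F(y)-\int_Ik\,(\hat y-y)\Big|\le C|I|\,\|\hat y-y\|_\infty^2 .
$$
The linear term has mean zero. Some value of $\nu$ therefore raises the cost by at most $4C\tau^2|I|$. At most $n$ such steps complete the proof. □

In particular, the case $I=[0,T]$ shows that the gap is always $O(\tau^2)$.

### A.3 Proof of Theorem 1

Write $\psi(t)=\psi(\alpha(t),R(t))$ and fix $\varepsilon>0$. Let $t_0$ be a Lebesgue point of $\psi(\cdot)$ at which Lemma 3 holds. Take $\sigma,\delta,L_0$ from Lemma 2, and put $\eta=\varepsilon/(5\sigma)$. Let $I$ be centered at $t_0$ and so short that Lemma 3 applies and
$$
\int_I|\alpha-a|\le\tfrac12\delta|I|,\qquad\psi(t_0)|I|\ge\int_I(\psi-\varepsilon).
$$

*Claim.* Let $v_k\in\mathcal A$ converge to $\alpha$ in $\varrho$, with $v_k=w_k$ on $I$. Then there are controls $v_k'$ that equal $v_k$ outside $I$, converge to $\alpha$, and satisfy for large $k$
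$$
J(v_k)-J(v_k')\ge\tau_k^2\int_I(\psi-3\varepsilon).\tag{A.3}
$$

First replace every mode outside $M$ on $I$ by a fixed mode $j\in M$, and call the result $\bar v_k$. Since $\alpha$ uses only $M$ on $I$, we have $\|\bar v_k-v_k\|_{L^1}\to0$. Apply (2.2) and Lemma 3, item 1, along the segment between the two controls. This gives $J(\bar v_k)\le J(v_k)$ for large $k$.

Next run the heat flow on $I$ for $0\le s\le\sigma\tau_k^2$, leaving the control unchanged elsewhere. By (A.1), the controls $\bar v_k^s$ converge to $\alpha$ uniformly in $s$. Let $\phi=\phi^{\bar v_k^s}$. For $s>0$, formula (2.2) and the Neumann conditions give
$$
\frac d{ds}J(\bar v_k^s)=\int_I\phi\cdot\partial_t^2\bar v_k^s=\int_I\ddot\phi\cdot(\bar v_k^s-a)-\Big[\dot\phi\cdot(\bar v_k^s-a)\Big]_{\partial I}.
$$
Since $|\bar v_k^s-a|\le\sqrt2$, Lemma 3 yields
$$
\frac d{ds}J(\bar v_k^s)\le-\int_I(\bar v_k^s-a)^\top R\,(\bar v_k^s-a)+5\eta|I| .
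$$
Let $v_k'$ be the control at $s=\sigma\tau_k^2$. Let $\tilde v_k$ be the restriction of $\bar v_k$ to $I$, rescaled to $[0,|I|/\tau_k]$. Integration in $s$ gives
$$
J(\bar v_k)-J(v_k')\ge\tau_k^2|I|\,\big(E_\sigma(\tilde v_k)-\varepsilon\big).
$$
For large $k$, Lemma 2 applies to $\tilde v_k$ and the rescaled schedule $w_k$. Thus $E_\sigma(\tilde v_k)\ge\psi(t_0)-\varepsilon$, which proves the claim.

By Vitali's covering theorem, finitely many disjoint intervals of this kind cover $[0,T]$ up to measure $\varepsilon$. Start from $w_k$ and apply the claim to these intervals in turn. The final control is a relaxed control, so its cost is at least $V_0$. Adding the inequalities (A.3) gives
$$
\liminf_k\frac{J(w_k)-V_0}{\tau_k^2}\ge\Psi(\alpha)-\varepsilon\|\psi\|_\infty-3\varepsilon T .
$$
Let $\varepsilon\to0$. □

### A.4 Proof of Theorem 2

Fix $\varepsilon\in(0,1)$. Let $t_0$ be a Lebesgue point of $\psi(\cdot)$ at which Lemma 3 holds and near which $\alpha$ uses only modes in $S$. By regularity, almost every time qualifies.

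*Step 1: Parameters.* By Lemma 1, choose a palindromic loop of length $P\ge1/\min_{i\in S}a_i$ with mean energy at most $\psi(t_0)+\varepsilon$. Choose $\lambda\in(1,2)$ and then $\eta\in(0,1)$ so that every $a'\in\Sigma$ supported in $S$ with $|a'-a|\le3\eta$ satisfies
$$
\lambda a_i'\ge a_i\quad(i\in S),\qquad\lambda^2\mu(a')\le\psi(t_0)+2\varepsilon .\tag{A.4}
$$
We also require $C_0P^2\eta\le\varepsilon$, where the constant $C_0$ of Step 3 depends only on $\|R\|$.

Let $I$ be centered at $t_0$ and so short that Lemma 3 applies, $\alpha$ uses only $S$ on $I$, and
$$
3\int_I|\alpha-a|\le\varepsilon\eta|I|,\qquad\psi(t_0)|I|\le\int_I(\psi+\varepsilon).
$$

*Step 2: Windows.* Split $I$ into $\lfloor|I|/(2\lambda P\tau)\rfloor$ windows of equal length $h$. Then $h\ge2\lambda P\tau$ and $h/\tau\to2\lambda P$.

A window is *good* if the mean of $|\alpha-a|$ on it is at most $\eta$. It is *treated* if it and its neighbors in $I$ are good. By Markov's inequality, the untreated windows have total length at most $\varepsilon|I|$.

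In particular, some window is treated. Every maximal stretch of untreated windows is thus adjacent to a treated window, and so contains a good one. By (A.4), each mode of $S$ has mass at least $ha_i/\lambda\ge\tau$ on that stretch. The other modes have mass zero there.

*Step 3: The treated windows.* On a treated window with midpoint $t_c$, put
$$
a^\pm=\frac1h\int\alpha(t)\Big(1\pm\frac{4(t-t_c)}h\Big)dt .
$$
These vectors are supported in $S$, have sum one and satisfy $|a^\pm-a|\le3\eta$. By (A.4), they lie in $\Sigma$. Let $\bar\alpha$ equal $a^-$ on the left half of the window and $a^+$ on the right half. Then $\bar\alpha$ has the same zeroth and first moments as $\alpha$ on the window.

On each half, place the loop stretched to length $h/2$ and mean $a^\pm$. By (A.4), this schedule is padded and $\tau$-feasible. Being palindromic, it has the same two moments as the constant $a^\pm$.

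Let $v_\tau$ be any controls that equal $\alpha$ on $I$ and converge to $\alpha$ in $\varrho$. Let $v_\tau'$ result from this replacement on all treated windows. Then $v_\tau'\to\alpha$, and Lemma 4 applies for small $\tau$.

The function $\theta$ of that lemma is the primitive of the stretched loops relative to $a^\pm$, plus the primitive of $\bar\alpha-\alpha$. The first is bounded by $h$, and the second by $4\eta h$. Therefore
$$
\limsup_{\tau\to0}\frac{J(v_\tau')-J(v_\tau)}{\tau^2}\le|I|\big(\psi(t_0)+2\varepsilon+C_0P^2\eta\big)\le\int_I(\psi+4\varepsilon).\tag{A.5}
$$

*Step 4: Completion.* By Vitali's theorem, choose finitely many disjoint intervals of this kind that cover $[0,T]$ up to measure $\varepsilon$. Start from $\alpha$ and perform Step 3 in each of them.

What remains consists of the untreated stretches and finitely many fixed intervals, of total length at most $\varepsilon(T+1)$. For small $\tau$, every mass on each of these pieces is zero or at least $\tau$. Apply Lemma 6 to them one after another. The result is a concatenation of padded schedules, so it lies in $\Omega_\tau$. Together with (A.5), this gives
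$$
\limsup_{\tau\to0}\frac{V_\tau-V_0}{\tau^2}\le\Psi(\alpha)+4\varepsilon T+C_1\varepsilon(T+1).
$$
Letting $\varepsilon\to0$ proves the first assertion.

For the second, use $\bar\alpha$ itself on the treated windows. Then $|\theta|\le4\eta h$, and the upper limit in (A.5) is at most $C_0P^2\eta|I|\le\varepsilon|I|$. On each half window, $\bar\alpha$ is a convex combination of constant schedules, and these are padded. Choosing them independently on the half windows shows that the completed control lies in $\operatorname{conv}\Omega_\tau$. Its cost is at most $V_0+\tau^2\big(\varepsilon T+C_1\varepsilon(T+1)+o(1)\big)$. □

## B Discussion of the Assumptions

In both examples, $T=1$, $U_i=1$ and $D_i=0$.

*Example 1 (Noncommuting ties)* Let $n=3$, $a=(\frac13,\frac13,\frac13)$ and $u=v-a$. With zero initial values and $0\le\gamma<\frac12$, consider
$$
\dot\theta=u,\qquad\dot z=\theta_1u_2-\theta_2u_1,\qquad\dot c=\tfrac12|\theta|^2,\qquad\Phi=c-\gamma z^2 .
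$$
Since $z(1)^2\le\int|\theta|^2$, the unique relaxed optimum is $\alpha\equiv a$, which is regular. Its state and adjoint do not depend on $\gamma$.

For $\gamma=0$ we may delete $z$, and Theorem 3 applies. Proposition 1 gives $\psi(a,\mathrm{Id})\ge1/18$. The cyclic schedule $1,2,3$ with unit runs and centered $\Theta$ attains this value. The gap is therefore $\tau^2/18+o(\tau^2)$.

Now use this cyclic schedule with runs of length $\tau$, entered through a connector. It raises $z$ by $\tau^2/3$ in each period of length $3\tau$, so $z(1)=\tau/9+O(\tau^2)$. Hence
$$
V_\tau-V_0\le\big(\tfrac1{18}-\tfrac\gamma{81}\big)\tau^2+o(\tau^2).
$$
Without commutation, no formula in terms of the fields $f_i$ and the triple $(\alpha,x,p)$ alone can give the leading term.

*Example 2 (An irregular optimum)* Let $n=2$, $y(t)=\int_0^tv_1$ and $J(v)=\frac12\int_0^1(y-\beta)^2$. Take a symmetric Cantor set of measure $0.95$ in $[0,1]$. Let $\beta$ satisfy $\beta(0)=0$ and $0\le\beta'<1$, with $\beta'=0$ exactly on this set. Let $\beta$ rise by $m_k$ across each gap of generation $k$. We choose $m_k$ to decay so fast that $\beta\in C^\infty$ and $\sum_{l>k}2^lm_l=o(m_k)$.

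The unique optimum $\alpha_1=\beta'$ is commuting but not regular. Here $\kappa_{12}=1$, so $\Psi(\alpha)\le0.05/24<0.003$.

Let $\tau=2m_k$ and $w\in\Omega_\tau$. Any two values that $y$ takes while mode 2 is on are equal or differ by at least $\tau$. Each gap of generation $k$ is flanked by two intervals of that generation. On them, $\beta$ is within $o(\tau)$ of two constants that differ by $\tau/2$.

On at least one of the two intervals, therefore, $|y-\beta|\ge\tau/5$ whenever mode 2 is on. On that interval, the times with mode 1 on and $|y-\beta|<\tau/5$ have measure at most $\tau$. Since $2^k\tau\to0$, along this sequence
$$
V_\tau\ge\tfrac12\cdot\tfrac{0.95}2\cdot\tfrac{\tau^2}{25}-o(\tau^2)=0.0095\,\tau^2-o(\tau^2).
$$
Thus (1.2) fails without regularity, even for two modes and $C^\infty$ data.
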